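\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\nexptime}{\textsc{NExpTime}\xspace}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sel}[1]{\langle #1\rangle}

\begin{document}

\title{The product homomorphism problem for undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

An instance of the \emph{product homomorphism problem} (PHP) is a list of
finite relational structures together with a target structure, and the
question is whether the direct product of the list maps homomorphically to the
target. Guessing the map puts the problem in \nexptime. A matching lower bound
follows from the work of Willard~\cite{Willard}, and ten Cate and
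Dalmau~\cite{note,icdt} showed that it persists for directed graphs. Their
reduction depends on the direction of the edges: unwanted elements of the
product are sent to sink nodes, which the other elements cannot use because
they have long outgoing paths. In this note we prove the lower bound for
\emph{undirected} graphs, with a fixed target as small as $K_4$. From now on,
graphs are finite, undirected and loopless. For a graph $B$, we write $\PHP(B)$
for the problem of deciding, given any number of graphs $G_1,\dots,G_n$,
whether $G_1\times\dots\times G_n\to B$. Thus $\PHP(K_c)$ asks whether the
product is $c$-colourable.

The undirected case has an obstacle of its own. A graph $B$ is
\emph{multiplicative} if a product of graphs maps to $B$ only when one of the
factors does, and in that case $\PHP(B)$ is in NP. Hedetniemi's conjecture
asserted that all complete graphs are multiplicative. It was refuted by
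Shitov~\cite{Shitov} for large cliques and by Tardif~\cite{Tardif23} for $K_4$.
Recently Raanes~\cite{Raanes} found $4$-colourable products of two graphs of
arbitrarily large chromatic number. These results show that testing the factors
one at a time does not decide $\PHP(K_4)$. We show that this problem is as hard
as the unrestricted PHP.

For coprime $p\ge 2q$, the \emph{circular clique} $K_{p/q}$ has vertex set
$\mathbb Z_p$, with $a,b$ adjacent when $a-b\in\{q,\dots,p-q\}$. The
\emph{Kneser graph} $\KG(m,k)$ has the $k$-subsets of an $m$-set as vertices
($m\ge k\ge1$), adjacent when disjoint.

\begin{theorem}\label{thm:main}
The problem $\PHP(B)$, whose inputs are undirected graphs, is
\nexptime-complete for
\begin{enumerate}
\item every complete graph $B=K_c$ with $c\ge4$;
\item every circular clique $B=K_{p/q}$ with $p/q\ge4$;
\item every Kneser graph $B=\KG(m,k)$ with $m\ge 2k+2$;
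\item almost every graph $B$, that is, for a fraction tending to $1$ of the
graphs on $\{1,\dots,N\}$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The three thresholds are exact. Bipartite graphs are multiplicative, and so are
$K_3$~\cite{ES}, the circular cliques with $p/q<4$~\cite{Tardif05}, and the
graphs without $4$-cycles~\cite{Wrochna17}, which include $\KG(2k+1,k)$. For
the remaining members of the three families, $\PHP(B)$ is therefore in P if $B$
is bipartite, and NP-complete otherwise~\cite{HN90}. In particular,
$c$-colourability of a product of graphs is in P for $c\le2$, NP-complete for
$c=3$, and \nexptime-complete for $c\ge4$. Since NP differs from \nexptime, no
target with fewer than four vertices gives a \nexptime-hard problem. We do not
classify all targets.

Theorem~\ref{thm:main}.1 is proved by a reduction that works for every core
with a certain local property. The other three items are proved by checking
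that property. One factor in the reduction is modelled on the small
counterexamples to Hedetniemi's conjecture of Zhu, Tardif and
Wrochna~\cite{Zhu,Tardif22,Wrochna20}, and most closely on that of
Tardif~\cite{Tardif23}; see~\cite{survey} for a survey. From them we take the
idea of multiplying a list-colouring gadget, built around a copy of the target,
by a graph that has large chromatic number but admits a ``wide'' colouring. The
other factors are variants of Borsuk graphs. The passage between graphs and
spaces with an involution is also
established~\cite{Matousek,Csorba,Matsushita,Wrochna19}, and generalised Borsuk
graphs are the tool of~\cite{Raanes}. What we add is a gadget that checks an
arbitrary system of covering constraints, and a family of spaces from whose
product such a system can read $n$ independent bits.

In the last section we deduce that CQ-definability is co\nexptime-complete on
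undirected graphs.

\section{Proof of Theorem~\ref{thm:main}.1}\label{sec:main}

The reduction starts from a formula with $n$ universal variables and produces
graphs $G_1,\dots,G_n,H$. Each $G_i$ is a discrete model of a space $X_i$ with
two ends, which stand for the values $0$ and $1$. The product of these spaces
thus has a corner for each of the $2^n$ assignments. The graph $H$ forces a
homomorphism $G_1\times\dots\times G_n\times H\to B$ to declare, at every
point, approximately where that point is and which values the existential
variables take there. A topological argument shows that the declared position
cannot be at the wrong end.

\subsection{Wires}

We begin with the property of the target that we need. Recall that $B$ is a
\emph{core} if all its endomorphisms are automorphisms. A set $P\subseteq V(B)$
is \emph{closed} if it is the set of common neighbours of some
$Q\subseteq V(B)$. Intersections of closed sets are closed.

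An $r$-ary \emph{selector} $s$ consists of sets $P_1,\dots,P_r\subseteq V(B)$
whose union $P(s)$ is closed, together with \emph{representatives}
$b_j\in P_j$. The pairs $(s,1),\dots,(s,r)$ are its \emph{ports}. Let $s'$ be a
selector with sets $P'_j$ and representatives $b'_j$. The ports $(s,j)$ and
$(s',j')$ \emph{clash} if
\begin{itemize}
\item no edge of $B$ joins $P_j$ to $P'_{j'}$, and
\item $b_i$ is adjacent to $b'_{i'}$ whenever $(i,i')\ne(j,j')$.
\end{itemize}
For binary selectors, write $s\rhd s'$ if $(s,2)$ clashes with $(s',1)$. A
\emph{wire} of length $\ell\ge3$ from a port $\pi$ to a port $\pi'$ is a
sequence of binary selectors $s_1\rhd\dots\rhd s_{\ell-1}$ such that $\pi$
clashes with $(s_1,1)$ and $(s_{\ell-1},2)$ clashes with $\pi'$. We call $B$
\emph{wired} if it has a ternary selector $s^*$ such that, for all
$j,j'\in\{1,2,3\}$, equal or not, there are wires of both even and odd length
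from $(s^*,j)$ to $(s^*,j')$.

\begin{proposition}\label{prop:wired}
If $B$ is a wired core, then $\PHP(B)$ is \nexptime-hard under polynomial-time
many-one reductions.
\end{proposition}

Complete graphs are cores in which every set is closed. So
Theorem~\ref{thm:main}.1 follows from the proposition and the next claim. When
$\{a,b\}$ is closed, we write $\sel{a,b}$ for the binary selector with
$P_1=\{a\}$ and $P_2=\{b\}$.

\begin{claim}\label{cl:clique}
If $B$ has a clique $\{0,1,2,3\}$ whose three-element subsets are closed, then
$B$ is wired.
\end{claim}

\begin{proof}
The two-element subsets of the clique are closed as well. Let $s^*$ have
$P_j=\{j\}$ for $j=1,2,3$. If $s,s'$ are among these selectors and
$P(s)\cap P(s')$ is a single vertex, then the two ports belonging to that
vertex clash. Given $j$ and $j'$, write $\{1,2,3\}=\{a,b,c\}$ with $a\ne j$ and
$b\ne j'$. Then
\begin{gather*}
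\sel{j,0}\rhd\sel{0,a}\rhd\sel{a,b}\rhd\sel{b,0}\rhd\sel{0,j'},\\
\sel{j,0}\rhd\sel{0,a}\rhd\sel{a,c}\rhd\sel{c,b}\rhd\sel{b,0}\rhd\sel{0,j'}
\end{gather*}
are wires of lengths $6$ and $7$ from $(s^*,j)$ to $(s^*,j')$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:wired}. Fix a wired core
$B$, the selector $s^*$, and one wire of each parity for each ordered pair of
its ports. Let $\lambda$ be the greatest length of these wires, and let
$d=|V(B)|^{|V(B)|}$. Both numbers are constants, and $d\ge4$.

\subsection{From covering systems to products}

By a \emph{complex} we mean a finite regular cell complex with an involution
$\nu$ that permutes the cells and maps no cell to itself. A map is
\emph{equivariant} if it commutes with $\nu$. We identify a complex with its
barycentric subdivision, by an equivariant homeomorphism that respects
subcomplexes. The vertices of the subdivision, which we call \emph{nodes}, are
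the cells. Write $v\approx v'$ if one of the cells $v,v'$ is a face of, or
equal to, the other. A set of nodes spans a simplex exactly when its members
are pairwise related by $\approx$. Note that $v\not\approx\nu v$, since these
are distinct cells of the same dimension. A point is given by its barycentric
coordinates, one for each node, and $\nu$ permutes these coordinates.

Let $X_1,\dots,X_n$ be connected complexes of dimension at most $d$, each
containing an equivariant copy of the sphere $S^d$ with its antipodal map. Put
$X=X_1\times\dots\times X_n$. For $x,x'\in X$, let $\dist(x,x')$ be the largest
absolute difference between corresponding barycentric coordinates, over all
factors. The involution $\nu$ acts on all factors at once and is an isometry.

Let $D>3(d+1)$ be an integer. The vertices of the graph $G_i$ are the points of
$X_i$ whose coordinates are multiples of $1/D$, and two of them, $x$ and $x'$,
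are adjacent when
\[\dist(x,\nu x')\le 3/D .\]
There are no loops: some coordinate of $x$ is at least $1/(d+1)$, and the same
coordinate of $\nu x$ is $0$. The product $G=G_1\times\dots\times G_n$ has its
vertices in $X$ and obeys the same adjacency rule.

Rounding coordinates up or down, so that they still sum to $1$ in each factor,
gives for every $x\in X$ a vertex $\rho(x)$ of $G$ with
$\dist(x,\rho(x))<1/D$. We use three facts about $G$. Here and below,
$\varepsilon\in\{0,1\}$.
\begin{enumerate}
\item[(G1)] If $\dist(x,\nu^\varepsilon x')\le1/D$, then $G$ has walks from
$\rho(x)$ to $\rho(x')$ of every positive length of parity $\varepsilon$.
\item[(G2)] If $G$ has a walk of length $\ell$ from $x$ to $x'$, then
$\dist(x,\nu^\ell x')\le3\ell/D$.
\item[(G3)] $G$ is connected and is not $d$-colourable.
\end{enumerate}
For (G1), we have $\dist(\rho(x),\nu^\varepsilon\rho(x'))\le3/D$. So $\rho(x)$
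and $\rho(x')$ are adjacent if $\varepsilon=1$, and have the common neighbour
$\nu\rho(x)$ if $\varepsilon=0$. Fact (G2) is the triangle inequality.
Connectedness follows from (G1), because $X$ is path-connected. Finally,
suppose that $G$ has a $d$-colouring. The open $1/D$-neighbourhoods of the
colour classes cover $X$, and none of them contains a pair $x,\nu x$. Pull them
back along the diagonal map $S^d\to X$. This contradicts the
Lusternik--Schnirelmann theorem~\cite[Theorem~2.1.1]{Matousek}, which says that
in any cover of $S^d$ by at most $d+1$ open sets, some set contains two
antipodal points.

A \emph{covering system} $\Phi$ consists of a finite set $Z$ of \emph{symbols},
a family of nonempty subsets of $Z$ called \emph{clauses}, and a set of triples
$(z,z',\varepsilon)\in Z\times Z\times\{0,1\}$ called \emph{conflicts}. A
\emph{solution with margin $\delta$} is a family of sets $U_z\subseteq X$
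($z\in Z$) such that
\begin{itemize}
\item $\bigcup_{z\in C}U_z=X$ for every clause $C$, and
\item $\dist(x,\nu^\varepsilon x')>\delta$ for every conflict
$(z,z',\varepsilon)$ and all $x\in U_z$, $x'\in U_{z'}$.
\end{itemize}

Given such a system with $|Z|\ge2$, we build a graph $H$. Let
$h=\lceil\log_2|Z|\rceil$. For each clause $C$, choose a surjection
$\kappa_C:\{1,2\}^h\to C$, and create a \emph{tree vertex} $(C,u)$ for every
string $u$ over $\{1,2\}$ of length less than $h$. Each tree vertex carries the
selector $s^*$, and so has three ports. If $|u|=h-1$, $j\in\{1,2\}$ and
$\kappa_C(uj)=z$, we call port $j$ of $(C,u)$ a \emph{$z$-port}.

To \emph{lay} a wire $s_1\rhd\dots\rhd s_{\ell-1}$ between ports of two tree
vertices means to join these vertices by a new path of length $\ell$, whose
inner vertices carry $s_1,\dots,s_{\ell-1}$ in this order. (The path is a cycle
if the two vertices coincide.) Using the wires fixed above, we lay
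\begin{enumerate}
\item[(W1)] an even wire from port $3$ of $(C,\emptyset)$ to itself, for each
clause $C$, where $\emptyset$ is the empty string;
\item[(W2)] an even wire from port $j$ of $(C,u)$ to port $3$ of $(C,uj)$,
whenever $|u|<h-1$ and $j\in\{1,2\}$;
\item[(W3)] a wire of parity $\varepsilon$ from each $z$-port to each
$z'$-port, for each conflict $(z,z',\varepsilon)$.
\end{enumerate}
Lastly we add a copy of $B$. Each vertex that carries a selector $s$ is joined
to all members of a set $Q$ in this copy whose set of common neighbours in $B$
is $P(s)$. The graph $H$ can be computed from $\Phi$ in polynomial time.

A \emph{state assignment} gives each tree vertex a state in $\{1,2,3\}$ at each
vertex $x$ of $G$. Port $j$ of the tree vertex is \emph{active} at $x$ if this
state is $j$. The assignment is \emph{consistent} if, for every wire that was
laid, say of length $\ell$ from $\pi$ to $\pi'$, no walk of length $\ell$ in
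$G$ leads from a vertex where $\pi$ is active to a vertex where $\pi'$ is
active.

\begin{claim}\label{cl:states}
$G\times H\to B$ if and only if there is a consistent state assignment.
\end{claim}

\begin{proof}
Let $g:G\times H\to B$ be a homomorphism, and let $g_x$ be the restriction of
$g(x,\cdot)$ to the copy of $B$. There are only $d$ maps $V(B)\to V(B)$, so by
(G3) there are adjacent $x,x'$ with $g_x=g_{x'}$. Then $g_x$ is an endomorphism
of $B$, hence an automorphism. After composing $g$ with its inverse, we may
assume that $g_x$ is the identity. Now let $x''$ be any neighbour of $x$, and
let $b\in V(B)$. The vertex $g_{x''}(b)$ is adjacent to every neighbour of $b$.
Hence the map that sends $b$ to $g_{x''}(b)$ and fixes all other vertices is an
endomorphism. It must be injective, so $g_{x''}(b)=b$. As $G$ is connected,
$g_x$ is the identity for every $x$.

It follows that $g(x,w)\in P(s)$ whenever $w$ carries the selector $s$. Give
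$w$ at $x$ any state $j$ with $g(x,w)\in P_j$, and do this for the inner
vertices of wires too. Consider a wire from $\pi$ to $\pi'$ with path
$w_0,\dots,w_\ell$, and a walk $x_0,\dots,x_\ell$ with $\pi$ active at $x_0$.
By the first condition on clashing ports, $w_1$ cannot have state $1$ at $x_1$,
so it has state $2$. In the same way $w_t$ has state $2$ at $x_t$ for all
$0<t<\ell$, and then $\pi'$ is not active at $x_\ell$. So the assignment is
consistent.

Conversely, take a consistent assignment. For a wire from $\pi$ to $\pi'$, give
its $t$-th inner vertex state $2$ at $x$ if a walk of length $t$ leads to $x$
from a vertex where $\pi$ is active, and state $1$ otherwise. Map each pair
$(x,w)$ to the representative of its state, and map $(x,b)$ to $b$ for $b$ in
the copy of $B$. Edges of $G\times H$ that involve this copy are clearly
preserved. Any other edge lies over an edge of a wire. The states at its ends
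are not the clashing pair: this holds by consistency for the last edge of the
wire, and by definition for the earlier ones. So their representatives are
adjacent.
\end{proof}

\begin{claim}\label{cl:cover}
If $\Phi$ has a solution with margin $6\lambda h/D$, then $G\times H\to B$. If
$G\times H\to B$, then $\Phi$ has a solution with margin $1/D$.
\end{claim}

\begin{proof}
We use Claim~\ref{cl:states} in both parts. Put $\eta=3\lambda/D$, and let
$(U_z)$ be a solution with margin $2h\eta$. For $|u|\le h$, let $A_{C,u}$ be
the union of the sets $U_{\kappa_C(u')}$ over all $u'\in\{1,2\}^h$ that extend
$u$. Let the state of $(C,u)$ at $x$ be the least $j\in\{1,2\}$ such that $x$
is at distance at most $|u|\eta$ from a point of $A_{C,uj}$, and let it be $3$
if there is no such $j$. Thus the state differs from $3$ exactly when $x$ is at
distance at most $|u|\eta$ from a point of $A_{C,u}$.

We check consistency, using (G2). For (W1), the state of $(C,\emptyset)$ is
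never $3$, since $A_{C,\emptyset}=X$. For (W2), suppose that port $j$ of
$(C,u)$ is active at $x$. An even walk of length at most $\lambda$ from $x$
ends within $(|u|+1)\eta$ of a point of $A_{C,uj}$, and there $(C,uj)$ does not
have state $3$. For (W3), a $z$-port is active only within $(h-1)\eta$ of a
point of $U_z$. A forbidden walk would therefore give $x\in U_z$ and
$x'\in U_{z'}$ with $\dist(x,\nu^\varepsilon x')\le(2h-1)\eta$, contrary to the
margin.

For the second part, take a consistent assignment, and let $U_z$ be the set of
all $x\in X$ such that some $z$-port is active at $\rho(x)$. By (G1) and (W3),
the conflicts are respected with margin $1/D$. Now fix $x\in X$ and a clause
$C$. There are closed walks of all positive even lengths at $\rho(x)$. So, at
$\rho(x)$, the state of $(C,\emptyset)$ is not $3$, by (W1). Likewise, by (W2),
if $|u|<h-1$ and $(C,u)$ has state $j\ne3$, then the state of $(C,uj)$ is not
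$3$. Following the states down the tree, we reach an active $z$-port with
$z\in C$. Hence $x\in U_z$.
\end{proof}

\subsection{Complexes that store a bit}

For an odd prime $p$, let $T_p$ be the space obtained from
$(\mathbb R/2p\mathbb Z)\times[0,3]$ by identifying $(\theta,3)$ with
$(p\theta,0)$. The involution $\nu(\theta,r)=(\theta+p,r)$ is well defined,
because $p^2\equiv p\pmod{2p}$. As cells we take the integer points and
horizontal unit segments at the levels $r=0,1,2$, the vertical unit segments,
and the unit squares. The upper side of a topmost square is mapped injectively
onto half of the circle at level $0$. So $T_p$ is a connected complex with
$24p$ cells. Its \emph{base point} is $o=(0,0)$.

Let $n\ge2$, and index the first $2n$ odd primes as $p(i,\beta)$, with
$1\le i\le n$ and $\beta\in\{0,1\}$. Form a complex $W$ from the corresponding
$T_p$ by identifying all their points $o$, and all their points $\nu o$. Let
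$W^{p}\subseteq W$ be the union of the $T_q$ with $q\ne p$.

\begin{claim}\label{cl:nomap}
There is no continuous equivariant map $T_p\to W^{p}$.
\end{claim}

\begin{proof}
The quotient $T_q/\nu$ is the mapping torus of the map $\theta\mapsto q\theta$
on the circle $\mathbb R/q\mathbb Z$. Its fundamental group is the
Baumslag--Solitar group~\cite{BS}
\[\langle a_q,t_q\mid t_qa_qt_q^{-1}=a_q^{\,q}\rangle ,\]
where $a_q$ is the circle at level $0$ and $t_q$ is the loop
$\{0\}\times[0,3]$, suitably oriented. The quotient $W^p/\nu$ is the wedge of
these spaces for $q\ne p$, so its fundamental group $\Gamma$ is the free
product of their groups.

Call a loop in a quotient \emph{even} if it lifts to a loop, and \emph{odd}
otherwise. Parity is a homomorphism to $\mathbb Z_2$, under which $a_q$ is odd
and $t_q$ is even. An equivariant map $T_p\to W^p$ induces a map of the
quotients that preserves the parity of loops. It thus yields $a,t\in\Gamma$
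with $a$ odd and $tat^{-1}=a^p$.

Let $\Gamma$ act on $\mathbb Q$ by $a_q(r)=r+1$ and $t_q(r)=qr$; this respects
the defining relations. By induction on word length, each $\gamma\in\Gamma$
acts as $r\mapsto\mu_\gamma r+\tau_\gamma$, where $\mu_\gamma$ is a product of
integer powers of odd primes other than $p$, and $\tau_\gamma$ is a fraction
with odd denominator whose numerator has the parity of $\gamma$. In particular
$\tau_a\neq0$. The relation $tat^{-1}=a^p$ gives $\mu_a=\mu_a^p$, so $\mu_a=1$.
Its two sides then act as the translations by $\mu_t\tau_a$ and by $p\tau_a$.
Hence $\mu_t=p$, which is impossible.
\end{proof}

We now choose the complexes $X_i$. Let $M$ be $72$ times the largest of our
primes, and put $L=(M+1)D+3$. Cut $[-L,L]$ into unit intervals, and give
$W\times[-L,L]$ the product cell structure, with $\nu$ acting on the first
factor. Then $X_i$ is the union of
\begin{itemize}
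\item the cylinders $T_{p(j,\beta)}\times[0,L]$, for all $j\ne i$ and
$\beta\in\{0,1\}$;
\item the two \emph{ends} $T_{p(i,0)}\times\{0\}$ and $T_{p(i,1)}\times\{L\}$;
\item the two segments $\{o,\nu o\}\times[-L,0]$;
\item the boundary $\Sigma$ of the cube $[-L,L]^{d+1}$, cut into unit cubes,
with $\nu$ acting as negation, and with two opposite corners identified with
$(o,-L)$ and $(\nu o,-L)$.
\end{itemize}
This is a connected complex of dimension $d$ that contains an antipodal
$d$-sphere, so the previous subsection applies.

The \emph{height} of a cell of $W\times[-L,L]$ is the midpoint of its
projection to $[-L,L]$, and the cells of $\Sigma$ have height $-L$. Heights are
multiples of $1/2$, and they differ by at most $1/2$ when $v\approx v'$. A node
has \emph{label} $0$, $*$ or $1$ according as its height is less than, equal
to, or greater than $L/2$. So nodes with labels $0$ and $1$ are never related
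by $\approx$.

By the \emph{node distance} we mean the length of a shortest $\approx$-path.
Every node $v$ of $\Sigma$ has node distance at least $L$ from $\nu v$. Indeed,
a shortest path that leaves $\Sigma$ has to climb one of the two segments to
height $0$. On a path within $\Sigma$, some coordinate of the centre of the
cell has to change by $2L$, in steps of at most $1/2$.

For $t\in[0,L]^n$, let $x(t)=((o,t_1),\dots,(o,t_n))\in X$. The next claim says
that any approximately continuous and approximately equivariant map from $X$ to
$X_i$ reports the $i$-th bit correctly at these points, whatever the other
coordinates of $t$ are.

\begin{claim}\label{cl:bit}
Let $f$ map $X$ to the nodes of $X_i$, and suppose that, for all $x,x'$ and
$\varepsilon$,
\begin{equation}\label{eq:f}
\dist(x,\nu^\varepsilon x')\le1/D\quad\Longrightarrow\quad
f(x)\approx\nu^\varepsilon f(x').
\end{equation}
If $t\in[0,L]^n$ and $t_i=\beta L$ with $\beta\in\{0,1\}$, then $f(x(t))$ has
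label $\beta$.
\end{claim}

\begin{proof}
Let $p=p(i,\beta)$. Every $X_j$, including $X_i$, contains $T_p\times\{t_j\}$.
Hence
\[E=\{((\alpha,t_1),\dots,(\alpha,t_n)):\alpha\in T_p\}\]
is an equivariant copy of $T_p$ in $X$, and it contains $x(t)$. Put
$R=f(E)\cup\nu f(E)$.

First we bound the node distances within $R$. The projection of $E$ to $X_j$
lies in a connected subcomplex of the form $T_p\times\{r\}$ or
$T_p\times[r,r+1]$, which has at most $M$ nodes. Any two points of this
subcomplex are joined by at most $M+1$ line segments, each inside a simplex.
Each segment can be traversed in $D$ steps of length at most $1/D$. Moving in
all factors at once, we can pass between any two points of $E$ in $(M+1)D$ such
steps within $X$. By~\eqref{eq:f}, node distances within $f(E)$ are at most
$(M+1)D$. Also $\nu f(x)\approx f(\nu x)$ by~\eqref{eq:f}. So node distances
within $R$ are at most $(M+1)D+2<L$.

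Next we replace $f$ by a continuous map. For $v\in R$ and $x\in E$, put
\[E_v=\{x'\in E: f(x')=v\text{ or }\nu f(\nu x')=v\},\qquad
\varphi_v(x)=\max\Bigl\{0,\ \frac1{2D}-\dist(x,E_v)\Bigr\}.\]
The sets $E_v$ cover $E$, and $E_{\nu v}=\nu E_v$. If $\varphi_v(x)$ and
$\varphi_{v'}(x)$ are both positive, then $E_v$ and $E_{v'}$ contain points at
distance less than $1/D$. Applying~\eqref{eq:f} to these points or their images
under $\nu$ gives $v\approx v'$. Thus the nodes $v$ with $\varphi_v(x)>0$ span
a simplex. The numbers $\varphi_v(x)/\sum_{v'}\varphi_{v'}(x)$ are therefore
the barycentric coordinates of a point $F(x)$. The map $F:E\to X_i$ is
continuous and equivariant, and it uses only nodes in $R$.

Since $R=\nu R$ and node distances within $R$ are less than $L$, the set $R$
contains no cell of $\Sigma$. Suppose that the label of $f(x(t))$ is not
$\beta$. Then its height differs from $\beta L$ by at least $L/2$, so its node
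distance from every cell of the end $T_p\times\{\beta L\}$ is at least $L$.
Thus $R$ contains no cell of this end either. All other cells of $X_i$ lie in
$W^p\times[-L,L]$, and hence so does the image of $F$. Projecting to $W^p$
contradicts Claim~\ref{cl:nomap}.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Proposition~\ref{prop:wired}]
A \emph{dependency quantified Boolean formula} consists of a propositional
formula $\psi(\xi_1,\dots,\xi_n,y_1,\dots,y_m)$ and sets
$I_1,\dots,I_m\subseteq\{1,\dots,n\}$. It is \emph{true} if there are functions
$Y_j:\{0,1\}^n\to\{0,1\}$, with $Y_j$ depending only on the coordinates in
$I_j$, such that $\psi(\xi,Y_1(\xi),\dots,Y_m(\xi))$ holds for all
$\xi\in\{0,1\}^n$. Deciding truth is \nexptime-complete~\cite{PRA}. We may
assume that $n\ge2$. We may also assume that $\psi$ is in conjunctive normal
form, by naming its subformulas with new variables $y_j$ that depend on all
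coordinates.

Take the complexes $X_1,\dots,X_n$ just constructed, for a value of $D$ to be
chosen in a moment. The symbols of the covering system $\Phi$ are the literals
$y_j$ and $\neg y_j$, and the pairs $[i,v]$ where $v$ is a node of $X_i$. For
$\beta\in\{0,1,*\}$, let $Z_{i,\beta}$ be the set of all $[i,v]$ such that $v$
has label $\beta$. The clauses are
\begin{enumerate}
\item[(C1)] $Z_{i,0}\cup Z_{i,1}\cup Z_{i,*}$, for each $i$;
\item[(C2)] $\{y_j,\neg y_j\}\cup\bigcup_{i\in I_j}Z_{i,*}$, for each $j$;
\item[(C3)] for each clause of $\psi$, the set obtained from it by replacing
each literal $\xi_i$ by the members of $Z_{i,1}$, replacing each literal
$\neg\xi_i$ by the members of $Z_{i,0}$, and adding all of
$Z_{1,*}\cup\dots\cup Z_{n,*}$.
\end{enumerate}
The conflicts are $(y_j,\neg y_j,0)$ for each $j$, and
$([i,v],[i,v'],\varepsilon)$ whenever $v\not\approx\nu^\varepsilon v'$.

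The number of symbols is polynomial in $D$ and the size $\sigma$ of the input,
so $h=O(\log\sigma+\log D)$. Let $D$ be the least positive integer with
\[D\ge6\lambda(d+2)h .\]
Then $D=O(\log\sigma)$ and $D>3(d+1)$. As $d$ is a constant, the graphs
$G_1,\dots,G_n,H$ can be computed in polynomial time. We show that the formula
is true if and only if $G\times H\to B$. By Claim~\ref{cl:cover}, it suffices
to prove that a true formula gives a solution with margin $1/(d+2)$, and that a
solution with margin $1/D$ makes the formula true.

Suppose that $Y_1,\dots,Y_m$ witness the truth of the formula. For $x\in X$,
let $f_i(x)$ be a node of $X_i$ at which the $i$-th component of $x$ has its
largest coordinate, and let $\beta_i(x)$ be the label of this node. That
coordinate is at least $1/(d+1)$. So if
$\dist(x,\nu^\varepsilon x')\le1/(d+2)$, then $\nu^\varepsilon x'$ has positive
coordinates at both $f_i(x)$ and $\nu^\varepsilon f_i(x')$, and hence
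$f_i(x)\approx\nu^\varepsilon f_i(x')$. Thus the sets $U_{[i,v]}=f_i^{-1}(v)$
respect their conflicts with margin $1/(d+2)$.

If $\beta_i(x)\ne*$ for all $i\in I_j$, these bits determine a value of $Y_j$.
Put $x$ in $U_{y_j}$ if this value is $1$, and in $U_{\neg y_j}$ if it is $0$.
For $x\in U_{y_j}$ and $x'\in U_{\neg y_j}$ there is an $i$ with
$\{\beta_i(x),\beta_i(x')\}=\{0,1\}$. Then $f_i(x)\not\approx f_i(x')$, so
$\dist(x,x')>1/(d+2)$. The clauses (C1) and (C2) cover $X$ by construction. A
clause (C3) covers $x$ if some $\beta_i(x)$ is $*$. Otherwise it covers $x$
because $\psi$ is satisfied at $\xi=(\beta_1(x),\dots,\beta_n(x))$.

Conversely, let $(U_z)$ be a solution with margin $1/D$. By (C1) we can choose,
for every $x$, a node $f(x)$ with $x\in U_{[i,f(x)]}$. Because of the
conflicts, every such choice satisfies~\eqref{eq:f}. So Claim~\ref{cl:bit}
gives, for $\beta\in\{0,1\}$:
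\begin{equation}\label{eq:read}
\text{if $t_i=\beta L$ and $x(t)\in U_{[i,v]}$, then $v$ has label $\beta$.}
\end{equation}
For $\xi\in\{0,1\}^n$, define $Y_j(\xi)=1$ if $x(L\xi)\in U_{y_j}$, and
$Y_j(\xi)=0$ otherwise.

Suppose that $\xi$ and $\xi'$ agree on $I_j$, and let $t$ run along the segment
from $L\xi$ to $L\xi'$. By~\eqref{eq:read} and (C2), the path $x(t)$ stays
inside $U_{y_j}\cup U_{\neg y_j}$. These two sets are at distance at least
$1/D$, so the path stays inside one of them. Hence $Y_j(\xi)=Y_j(\xi')$, as
required.

Finally, fix $\xi$ and a clause of $\psi$. The corresponding clause (C3)
contains a symbol $z$ with $x(L\xi)\in U_z$. If $z=[i,v]$, then
$z\in Z_{i,\xi_i}$ by~\eqref{eq:read}, so $z$ comes from a literal that $\xi$
makes true. If $z=y_j$, then $Y_j(\xi)=1$. If $z=\neg y_j$, then $Y_j(\xi)=0$,
since $U_{y_j}$ and $U_{\neg y_j}$ are disjoint. In each case the clause is
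satisfied.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.2}

\begin{proof}
The case $q=1$ is Theorem~\ref{thm:main}.1. So let $q\ge2$, in which case
$p\ge4q+1$. Since $p$ and $q$ are coprime, $K_{p/q}$ is a
core~\cite[Chapter~6]{HNbook}. By Proposition~\ref{prop:wired}, it is enough to
show that it is wired.

The non-neighbours of a vertex form an arc of $2q-1$ consecutive vertices.
Hence a set is closed whenever its complement is a union of arcs with at least
$2q-1$ vertices each. In particular, $\sel{a,b}$ is a selector when $a-b$ is
$\pm1$, $\pm2q$ or $\pm(2q+1)$. The relation $\sel{a,b}\rhd\sel{a',b'}$ says
that $aa'$, $ab'$ and $bb'$ are edges and that $ba'$ is not. It is invariant
under translations and negation of $\mathbb Z_p$. The differences
$q,\dots,3q+1$ give edges and the difference $q-1$ does not, so
\begin{align}
&\sel{0,1}\rhd\sel{q,q+1},\label{eq:step}\\
&\sel{0,1}\rhd\sel{q,3q+e}\rhd\sel{2q+e+1,2q+e}\qquad(e=0,1).\label{eq:turn}
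\end{align}

Call $\sel{a,a+1}$ \emph{rising} and $\sel{a+1,a}$ \emph{falling}. Since $q$
generates $\mathbb Z_p$, \eqref{eq:step} gives a $\rhd$-chain from any rising
selector to any other. By negation the same holds for falling selectors, with
each step subtracting $q$. Choose an odd $r>0$ with $rq\equiv1\pmod p$. (If $p$
is even, every solution is odd; if $p$ is odd, add $p$ when necessary.) Then
$\sel{2q+2,2q+1}$ leads to $\sel{2q+1,2q}$ in $r$ steps. By~\eqref{eq:turn},
$\sel{0,1}$ leads to $\sel{2q+1,2q}$ both in $2$ and in $r+2$ steps. By
negation, falling selectors also lead to rising ones. It follows that there are
chains of both parities from any rising or falling selector to any other.

Let $s^*$ have the sets $P_1=\{q\}$, $P_2=\{q+1,\dots,3q-1\}$ and $P_3=\{3q\}$,
whose union is closed, and the representatives $q$, $2q$ and $3q$. Its three
ports clash with the first ports of
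\[\sel{1,0},\qquad\sel{2q,0},\qquad\sel{4q-1,4q},\]
respectively. Moreover, $\sel{2q,0}\rhd\sel{q-1,q}$. So from each port of $s^*$
we can start a chain that ends in any prescribed rising or falling selector,
with any prescribed parity.

Given $j$ and $j'$, take such a chain from $(s^*,j')$ to $\sel{1,0}$. Reverse
its order, and exchange the two ports of each of its terms. The result starts
with $\sel{0,1}$, and the second port of its last term clashes with $(s^*,j')$.
Using it to continue chains of both parities from $(s^*,j)$ to $\sel{0,1}$, we
obtain the two wires.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.3}

\begin{proof}
The graph $\KG(m,k)$ is a core for $m>2k$~\cite[Section~7.9]{GR}, so again we
only have to find wires. Take $\{0,\dots,m-1\}$ as the underlying set. If
$|A|\le m-k$, then the $k$-subsets of $A$ form a closed set: they are the
common neighbours of the $k$-subsets of the complement of $A$. This applies
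whenever $|A|\le k+2$.

Let $S$ be a $(k-1)$-set, and let $a_1,\dots,a_r$ be distinct elements outside
$S$, where $r\in\{2,3\}$. We define a selector $\sel{S;a_1,\dots,a_r}$ with
\emph{support} $A=S\cup\{a_1,\dots,a_r\}$. Its set $P_j$ consists of the
$k$-subsets of $A$ that contain $a_j$, and has the representative
$S\cup\{a_j\}$. Every $k$-subset of $A$ lies in some $P_j$, so this is indeed a
selector. If the supports of two such selectors meet in the single element
$a_j=a'_{j'}$, then their ports $j$ and $j'$ clash.

Choose $(k-1)$-sets $S$ and $S'$ that are disjoint from each other and from
$\{0,1,2,3\}$, and let $s^*=\sel{S;1,2,3}$. Given $j$ and $j'$, choose distinct
$a,b\in\{1,2,3\}$ with $a\ne j$ and $b\ne j'$. Then
\[\sel{S';j,0}\rhd\sel{S;0,a}\rhd\sel{S';a,b}\rhd\sel{S;b,0}\rhd\sel{S';0,j'}\]
is a wire of length $6$ from $(s^*,j)$ to $(s^*,j')$.

To change the parity, choose distinct elements $e_0,\dots,e_{2k}$, indexed
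modulo $2k+1$, with $e_0=j$, $\{e_1,\dots,e_{k-1}\}=S'$ and $e_k=0$. Put
\[s_t=\sel{\{e_{tk+1},\dots,e_{tk+k-1}\};\,e_{tk},\,e_{tk+k}} .\]
The supports of $s_t$ and $s_{t+1}$ meet only in $e_{tk+k}$, so
$s_t\rhd s_{t+1}$. Also $s_0=s_{2k+1}=\sel{S';j,0}$. Replacing the first term
of the wire by $s_0\rhd\dots\rhd s_{2k+1}$ gives a wire of odd length $2k+7$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.4}

\begin{proof}
Let $B$ be a uniformly random graph on $N$ vertices. With probability tending
to $1$, it is a core~\cite{HNbook,BP} and contains a clique of size four. Fix a
three-element set $P$ and a vertex $w\notin P$. The probability that none of
the other vertices is adjacent to all of $P$ but not to $w$ is $(15/16)^{N-4}$.
There are fewer than $N^4$ pairs $(P,w)$, so with probability tending to $1$
each of them has such a vertex. In that case every three-element set is the set
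of common neighbours of its own common neighbours, and so is closed.
Claim~\ref{cl:clique} and Proposition~\ref{prop:wired} now apply.
\end{proof}

\section{Application: CQ-definability in undirected graphs}

In the \emph{CQ-definability problem} we are given a finite structure $I$ and a
relation $S$ on its domain, and ask whether $S$ is the set of answers in $I$ to
some conjunctive query. The problem is co\nexptime-complete~\cite{Willard}, and
it remains so for unary queries on directed graphs~\cite{note}. The
disjoint-union argument of~\cite{note}, combined with our reduction, gives the
same for undirected graphs.

\begin{theorem}
CQ-definability is co\nexptime-complete for unary queries on undirected
loopless graphs, even when $S$ contains all but four of the vertices.
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Let $G_1,\dots,G_n,H$ be the graphs produced
in Section~\ref{sec:main} for $B=K_4$, and let $\Pi$ be their product. All the
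factors are connected and non-bipartite. For $G_i$ this is (G3), applied to a
single complex. The graph $H$ contains a copy of $K_4$, and each of its other
vertices has a neighbour in that copy. Hence there is an $r$ such that, in each
factor, any two vertices are joined by a walk of length exactly $r$. In
particular, $\Pi$ is connected.

Let $I$ be the disjoint union of the factors and a new copy $K$ of $K_4$, and
let $S=V(I)\setminus V(K)$. We show that $S$ is definable if and only if
$\Pi\not\to K_4$.

Suppose that $\Pi\to K_4$, and consider a conjunctive query whose answers
include $S$. The connected component of its free variable maps into every
factor, hence into $\Pi$, and hence into $K$. Its other components are
satisfied in $I$. So some vertex of $K$ is an answer, and the query does not
define $S$.

Suppose that $\Pi\not\to K_4$. Attach a path of length $r$ to some vertex of
$\Pi$. Take the canonical conjunctive query of the resulting graph, with the
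far end of the path as its free variable. The projections of $\Pi$ and the
choice of $r$ show that every vertex of $S$ is an answer. The query is
connected, so an answer in $K$ would give a homomorphism $\Pi\to K_4$. Thus the
query defines $S$.
\end{proof}

\end{document}
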